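# Sharp Generalization Guarantees for Branch-and-Cut Policies with Random Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-cut (B&C) policy scores the available nodes, cuts or variables, takes the best one, and settles ties by a fixed order. For linear scores with $W$ weights and runs of $M$ decisions among $\rho$ candidates, Cheng and Basu proved a sample complexity bound proportional to $WM\log\rho$. We ask what happens if the order is random and also settles near-ties. Each action receives a uniform priority in $[0,\sigma]$, drawn once per run and added to its score. The answer depends on the number $K$ of times one action can be *selected*. The factor $M\log\rho$ becomes
$$\min\left\{M\log\rho,\ \ \log\frac{M\rho}{\sigma}+\frac{K\log(2M/K)}{\log\left(2+\log_\rho(2M/K)\right)}\right\},$$
and this is tight up to universal constants in all parameters simultaneously. The second expression is an upper bound for all Lipschitz scoring functions, including neural networks. In B&C, the dependence on $M$ becomes logarithmic for node selection, root cut selection and path-wise branching on binary variables. It remains linear for branching scores that can see the search history.

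## 1 Introduction

Mixed-integer programs are usually solved by branch-and-cut, whose running time depends on a long sequence of choices of nodes, cutting planes and branching variables. Cheng and Basu [7] analyze all three choices in one model. In state $s$, each available action $a\in\mathcal A^s$ receives a score $f(s,a,\mathbf w)$. The highest score wins, with ties settled lexicographically. The parameters $\mathbf w$ are then learned from sample instances.

Their worst-case bounds grow linearly with the number of decisions, which in B&C can be enormous. A long run can indeed perform a binary search on $\mathbf w$, so that its cost depends on very remote digits of the weights. But such a run must pass through decisions that are almost tied. This suggests a closer look at the tie-breaking rule, which we modify as follows.

> **Algorithm 1: Sequential decisions with random priorities**
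>
> **Input:** instance $I$, parameters $\mathbf w$, tolerance $\sigma>0$.
> 1. For each action $a$, draw $\xi_a$ independently and uniformly from $[0,\sigma]$.
> 2. Let $s$ be the initial state of $I$.
> 3. While $s$ is not terminal, select $a\in\mathcal A^s$ maximizing $f(s,a,\mathbf w)+\xi_a$ and move to the resulting state.
>
> **Output:** the cost $V(I,\xi,\mathbf w)$ of the run.

Any remaining exact ties are settled by a fixed order. The selected action always has a score within $\sigma$ of the best. For fixed $I$ and $\mathbf w$, the limit $\sigma\to0$ is the process of [7] with a uniformly random order on the actions. One can also read Algorithm 1 as a smoothed analysis, in which the input carries one noisy number per action and the solver is deterministic.

The priorities are not redrawn, so every decision leaks information about them. Later scores may depend on earlier decisions, which means that a run can measure the priorities and cancel them. Our question is:

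*How much of the dependence on the horizon survives a single draw of priorities?*

## 2 Prior work and our contributions

### 2.1 Related empirical work

Learned scores have been used for node selection [12], branching [15] and cut selection [18]. Solver performance is also known to vary widely under changes that should be neutral, such as permuting the columns or changing the random seed [17]. Algorithm 1 is an idealized model of such run-level randomness and does not describe a particular solver.

### 2.2 Related theoretical work

**Deterministic policies.** Sample complexity bounds for tree search were introduced by Balcan et al. [1, 3]. Cheng and Basu [7] obtain pseudo-dimension $O(WM\log\rho)$ for linear scores and $O(LW(M\log\rho+\log U))$ for ReLU networks with $L$ hidden layers and $U$ units. They also give a data-dependent bound in terms of the number of reachable state-action pairs. For *path-wise* scores, which depend only on the path from the root to the current node, the bounds of [4] are quadratic in the depth of the tree.

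Lower bounds are known for learning to cut [16]. Linear dependence on the horizon can be necessary in deterministic autoregressive learning [14]. Cheng and Basu [8] show that tie-breaking alone, or an arbitrarily small score error, can change the tree size exponentially.

**Perturbations.** Gupta and Roughgarden [11] used smoothed instances to tune greedy heuristics, and the dispersion framework [2] generalizes this idea. Its applications to greedy heuristics use the specific form of the scores to control the discontinuities. In our setting, scores depend arbitrarily on the history. Learning with fresh randomness at every step is studied in [9].

We borrow three ideas:

- Bounding a winning margin by fixing all random variables but one is the method of Beier and Vöcking [5].
- A long sequence of threshold tests with few successes reveals little. This principle underlies the sparse vector technique [10] and the Ladder mechanism [6]. The translation argument in Appendix C is modeled on the privacy proof of the former.
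- Lemma B.2 is a version of the folklore egg-dropping search.

### 2.3 Our contribution

We determine the minimax rate of learning in Algorithm 1 (Theorem 3.2). The first two ideas above give an upper bound with the term $K\log(2M/K)$, which already settles the case $K=1$. In general, that bound is not tight. Measuring a priority precisely requires opponents whose priorities are already known precisely, and those opponents can also win only $K$ times. For pairwise decisions, this shortage saves a factor of order $\log\log(M/K)$.

Our main technical results are a multiscale inequality that captures this saving and a construction that matches it. We also bound the expected number of reachable state-action pairs (Proposition 3.4) and derive the consequences for B&C (Section 4).

The guarantees concern the solver with priorities, both in training and in deployment. They do not assert that its best policy is as good as the best unperturbed policy. The lower bounds use the freedom, present in [7], to choose the features.

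## 3 General Framework and Sample Complexity Bounds

Logarithms are to base two, and $c,C$ denote positive universal constants. We merge the action types of [7] and count individual selections. States are identified with histories.

**Definition 3.1.** Let $\rho\ge2$ and $1\le K\le M$. An *$(M,\rho,K)$-process* assigns to each instance a rooted tree of states of depth at most $M$.

- A nonterminal state $s$ offers a set $\mathcal A^s$ of at most $\rho$ actions and has one child for each.
- The same action may be offered in many states, but it is selected at most $K$ times along any path.
- Terminal states have costs in $[0,H]$.

Parameters range over $\mathcal W=[-1,1]^W$. We assume throughout that
$$|f(s,a,\mathbf w)-f(s,a,\mathbf w')|\le\|\mathbf w-\mathbf w'\|_\infty,\qquad 0<\sigma\le\tfrac14. \tag{1}$$
For scores with Lipschitz constant $\Lambda\ge1$, rescaling replaces $\sigma$ by $\sigma/\Lambda$.

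A training sample consists of $N$ independent pairs $(I_i,\xi^i)$, where $I_i\sim\mathcal D$ and the priorities $\xi^i$ are drawn as in Algorithm 1. Write
$$\bar V(\mathbf w)=\mathbb E\,V(I,\xi,\mathbf w),\qquad \mathrm{Err}_N=\mathbb E\sup_{\mathbf w\in\mathcal W}\Big|\frac1N\sum_{i=1}^NV(I_i,\xi^i,\mathbf w)-\bar V(\mathbf w)\Big|.$$
We assume measurable dependence on $I$ and use outer expectations where necessary. Empirical cost minimization has expected excess cost at most $2\,\mathrm{Err}_N$.

### 3.1 Worst-case sample complexity bounds

Define
$$\ell=\log\frac{2M}{K},\qquad D=\log\frac{M\rho}{\sigma}+\frac{K\ell}{\log(2+\ell/\log\rho)},\qquad D^*=\min\{D,\ M\log\rho\}.$$

**Theorem 3.2.** Let $W\ge2$.

(a) For every $(M,\rho,K)$-process, all scores satisfying (1), and every $\mathcal D$,
$$\mathrm{Err}_N\le CH\sqrt{WD/N}.$$
If the scores are linear in $\mathbf w$, then $D$ can be replaced by $D^*$.

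(b) There is an $(M,\rho,K)$-process with linear scores satisfying (1) such that, for every $N$ and every learning algorithm with output $\widehat{\mathbf w}$, some distribution $\mathcal D$ gives
$$\mathbb E\,\bar V(\widehat{\mathbf w})-\inf_{\mathbf w\in\mathcal W}\bar V(\mathbf w)\ge cH\min\left\{1,\sqrt{WD^*/N}\right\}.$$

Thus, for linear scores and small $\varepsilon$, expected excess cost $\varepsilon H$ requires $\Theta(WD^*/\varepsilon^2)$ instances in the worst case. For constant $\sigma$, the main regimes are as follows.

| Regime | Order of $D^*$ |
|---|---|
| $K=1$ | $\log(M\rho)$ |
| $\rho=2$ and $K\le\sqrt M$, with $M$ large | $\log M+K\log M/\log\log M$ |
| $\rho\ge(2M/K)^{\Omega(1)}$ | $\log\rho+K\log(2M/K)$ |
| $K=M$ | $M+\log\rho$ |

Even with unlimited reuse, the product $M\log\rho$ becomes a sum.

Part (a) rests on the following stability statement. The *margin* of a step is the difference between the largest and second largest values of $f(s,a,\mathbf w)+\xi_a$. It is infinite if only one action is offered.

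**Theorem 3.3.** Fix an instance of an $(M,\rho,K)$-process, a parameter $\mathbf w$, and $\varepsilon\in(0,1]$. With probability at least $1-\varepsilon$, every step of the run has margin greater than $(\varepsilon/2)^{CD}$.

### 3.2 Data-dependent sample complexity bounds

Let $Q(I,\xi)$ be the number of state-action pairs encountered as $\mathbf w$ ranges over $\mathcal W$. The distribution-dependent bound in [7, Appendix C] involves the logarithm of the expectation of this count, for which their general estimate is exponential in $M$. When no action is selected twice, random priorities make it polynomial in $M$ for fixed $W$.

**Proposition 3.4.** For every instance of an $(M,\rho,1)$-process satisfying (1),
$$\mathbb E_\xi\,Q(I,\xi)\le eM\rho\,\lceil 2M^2\rho/\sigma\rceil^{W}.$$

## 4 Application to Branch-and-Cut

An open node may lose many comparisons, but it leaves the queue as soon as it wins one. If a node that returns to the queue after cutting counts as a new entry, then node selection has $K=1$. The same holds for root cuts, since a cut is added only once.

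**Proposition 4.1.** Suppose that at most $\kappa$ cuts are selected, one at a time, in each of $R$ root rounds, from pools of size at most $r$. Let the rest of the solver be fixed, with cost in $[0,H]$. Let the score be a ReLU network with $L$ hidden layers and $W$ parameters, whose inputs and parameters lie in $[-1,1]$. With one priority per cut,
$$\mathrm{Err}_N\le CH\sqrt{\frac{W\left(\log(\kappa Rr/\sigma)+L\log W\right)}{N}}.$$

Without priorities, and with unrestricted weights, the corresponding numerator in [7, Proposition 4.1] is $LW(\kappa R\log r+\log U)$.

Branching is different, because a variable can be selected at many nodes. Consider branch-and-bound with $n$ binary variables and one priority per variable. Assume that the LP solution at a node is determined by its path from the root. A node is a leaf if its LP is infeasible, its solution is integral, or its value reaches a cutoff fixed in advance, such as the optimal value. The cost is $\min\{|\mathcal T|,M\}$, where $\mathcal T$ is the resulting tree.

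**Proposition 4.2.** In this setting, assume (1) and $W\ge2$.

(a) If the scores are path-wise, then $\mathrm{Err}_N\le CM\sqrt{W\log(nM/\sigma)/N}$.

(b) For $M\ge C$, there are instances with $n=O(\log M)$ and scores, affine in $\mathbf w$ and dependent on the search history, for which every learner has worst-case expected excess cost at least $cM\min\{1,\sqrt{WM/N}\}$.

In both parts, the leading factor $M$ is the range of the cost.

## 5 Conclusions and Future Work

With random priorities, the number of times an action is offered affects the sample complexity only logarithmically, while the number of times it is selected enters almost linearly. One draw therefore suffices for decisions that consume their action. It does not suffice for branching rules with memory.

Two questions remain. Our lower bounds use designed features, and we do not know whether standard solver features can cancel priorities in the same way. It would also be useful to treat perturbations of the objective or the constraints, which affect the transitions as well as the scores.

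## Appendix A. Auxiliary Lemmas

Write $\binom m{\le v}=\sum_{i\le v}\binom mi$. For $m\ge K$,
$$\binom m{\le v}\le (m/K)^v(1+K/m)^m\le e^K(m/K)^v. \tag{2}$$

**Lemma A.1.** Let $D_0\ge1$. Suppose that for every $I$, $\mathbf w$ and $\varepsilon\in(0,1]$, with probability at least $1-\varepsilon$ the function $V(I,\xi,\cdot)$ is constant on the $\ell_\infty$-ball of radius $(\varepsilon/2)^{D_0}$ about $\mathbf w$. Then $\mathrm{Err}_N\le CH\sqrt{WD_0/N}$.

*Proof.* A bracket of size $x$ is the set of functions lying between two functions at $L_2$ distance at most $x$. Let $N_{[\,]}(x)$ be the number of such brackets needed to cover a class with values in $[0,H]$. The bracketing maximal inequality [19, Theorem 2.14.2] gives
$$\mathrm{Err}_N\le \frac{CH}{\sqrt N}\int_0^1\sqrt{1+\log N_{[\,]}(Hx)}\,dx.$$
Cover $\mathcal W$ by $\lceil(2/\varepsilon)^{D_0}\rceil^W$ balls of the stated radius. For a ball with center $\mathbf w$, take the bracket that equals $V(I,\xi,\mathbf w)$ on the good event and spans $[0,H]$ elsewhere. Its size is at most $H\sqrt\varepsilon$. Hence $\log N_{[\,]}(Hx)\le CWD_0\log(2/x)$, and the integral is $O(\sqrt{WD_0})$. ∎

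For the next lemma, fix $I$ and $\mathbf w$, and rescale scores and priorities so that $\xi_a$ is uniform on $[0,1]$. Exact ties have probability zero and are ignored.

When $a$ is offered, its *threshold* is the value of $\xi_a$ at which it would tie with its best rival. Let $\deg_\eta(a)$ count the steps of the run at which $\xi_a$ is within $\eta$ of its threshold. Let $X_\eta$ count the steps with margin at most $\eta$. Every step counted by $\deg_\eta(a)$ is counted by $X_\eta$, so
$$\deg_\eta(a)\le X_\eta,\qquad \sum_a\deg_\eta(a)\le\rho X_\eta. \tag{3}$$

Call $a$ *$(\eta,\delta,m,v)$-lucky* if all of the following hold:

- it wins some step with margin at most $\delta$;
- $\deg_\eta(a)\le m$;
- it wins fewer than $v$ steps with margin in $(\delta,\eta]$.

**Lemma A.2.** Let $\eta=2^{-j}$ for an integer $j\ge0$, let $0<\delta\le\eta/2$, and let $m,v\ge1$ be integers. The expected number of $(\eta,\delta,m,v)$-lucky actions is at most
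$$\frac{2\delta}{\eta}\binom m{\le v}\,\rho\,\mathbb EX_\eta .$$

*Proof.* Fix $a$ and all other priorities. The threshold of $a$ is then a function of the state. The outcome of a step is determined by the state and by whether $\xi_a$ exceeds that threshold.

Divide $[0,1]$ into intervals of length $\eta/2$, and let $J=[x,x+\eta/2]$ be one of them. Call a step *open* if $a$ is offered with a threshold in $J$. A step that is not open has the same outcome for all $\xi_a\in J$. So, for $\xi_a\in J$, the threshold at an open step is determined by the string of wins and losses of $a$ at the earlier open steps.

Suppose that $\xi_a\in J$ makes $a$ lucky. Consider its first win with margin at most $\delta$, and let $\theta$ be the threshold there, so that $\xi_a\in[\theta,\theta+\delta]$. If $\theta\notin J$, then $\xi_a\in[x,x+\delta]$.

Otherwise the step is open. Every open step counts toward $\deg_\eta(a)$, so fewer than $m$ open steps precede it. The wins among them have margins in $(\delta,\eta]$, so there are fewer than $v$ such wins. The number of possible strings is therefore at most
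$$\sum_{p<m}\binom p{\le v-1}=\binom m{\le v}-1 .$$
Together, the two cases show that the lucky values in $J$ have measure at most $\delta\binom m{\le v}$.

If $J$ contains a lucky value, the corresponding run has a step with threshold in $[x-\delta,x+\eta/2]$. No open step precedes the first such step, so it is reached for every $\xi_a\in J$. Thus $\deg_\eta(a)\ge1$ throughout $J$. Summing over $J$ and averaging over the other priorities gives
$$\Pr[a\text{ is lucky}]\le\frac{2\delta}\eta\binom m{\le v}\Pr[\deg_\eta(a)\ge1].$$
Now sum over $a$ and use (3). ∎

## Appendix B. Proofs of the results from Section 3.1

### B.1 Upper bounds

*Proof of Theorem 3.3.* We keep the rescaling of Lemma A.2. Undoing it multiplies margins by $\sigma$, which accounts for the term $\log(1/\sigma)$ in $D$. Put $q=2\rho$ and $\lambda=\log q\ge2$.

**Case 1: $\ell<\lambda$.** Any action that wins with margin at most $\delta\le1/2$ is $(1,\delta,M,K)$-lucky. By Lemma A.2 and (2), such an action exists with probability at most $2\delta(eM/K)^K\rho M$. This is at most $\varepsilon$ for some $\delta$ with
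$$\log(1/\delta)=O\big(K\ell+\log(M\rho/\varepsilon)\big).$$
In this case $\log(2+\ell/\log\rho)\le2$, so the theorem follows.

**Case 2: $\ell\ge\lambda$.** Let $\nu(j)=\mathbb EX_{2^{-j}}$. This sequence is nonincreasing, is bounded by $M$, and tends to zero. For every integer $t$, define
$$j_t=\min\{j\in\mathbb Z_{\ge0}:\nu(j)\le Mq^{-t}\}.$$
The $j_t$ are nondecreasing, and $j_t=0$ for $t\le0$. We claim that for all $t,p\ge1$,
$$\sum_{i=0}^{p-1}\frac{j_{t-2^i}-j_{t-2^{i+1}}}{2^i}\le 8\lambda(K+p). \tag{4}$$
The idea is that an action reaching a very small margin must usually spend wins in each of $p$ disjoint ranges of margins.

Fix $t$ and $p$, and put $Z=Mq^{-t}$. For $0\le i<p$, set
$$h_i=j_{t-2^i}-j_{t-2^{i+1}},\qquad \eta_i=2^{-j_{t-2^{i+1}}},\qquad \delta_i=2^{1-j_{t-2^i}},$$
$$q_i=q^{2^{i+1}},\qquad m_i=Kq_i^2,\qquad v_i=\Big\lfloor\frac{h_i-4K}{\lambda2^{i+2}}\Big\rfloor-1.$$
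The intervals $(\delta_i,\eta_i]$ are disjoint, and $\mathbb EX_{\eta_i}\le Zq_i$. Let $G=\{i:v_i\ge1\}$.

For $i\in G$, call $a$ *$i$-exceptional* if $\deg_{\eta_i}(a)>m_i$ or $a$ is $(\eta_i,\delta_i,m_i,v_i)$-lucky. By (3), the expected number of actions of the first kind is at most
$$\frac{\rho Zq_i}{m_i}=\frac{\rho Z}{Kq_i}.$$
The definition of $v_i$ gives $2^{h_i}\ge16^Kq_i^{2v_i+2}$, and in particular $\delta_i\le\eta_i/2$. By Lemma A.2 and (2), the expected number of actions of the second kind is at most
$$4\cdot2^{-h_i}\,e^Kq_i^{2v_i}\,\rho Zq_i\le\frac{4e^K}{16^K}\cdot\frac{\rho Z}{q_i}\le\frac{\rho Z}{Kq_i}.$$
Since $\sum_i1/q_i\le2/q^2$, the expected number of actions that are exceptional for some $i\in G$ is at most $Z/K$.

Suppose that $\sum_{i\in G}v_i>K$. Then $G$ is nonempty, so $j_t\ge1$. Consider an action that wins with margin at most $2^{1-j_t}$, a number that is at most every $\delta_i$. If this action is not $i$-exceptional, it has at least $v_i$ wins with margin in $(\delta_i,\eta_i]$. It has at most $K$ wins in total, so it is exceptional for some $i\in G$. Each exceptional action wins at most $K$ steps, and hence $\nu(j_t-1)\le Z$. This contradicts the minimality of $j_t$.

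Therefore $\sum_{i<p}v_i\le K$. By the definition of $v_i$,
$$\sum_{i<p}h_i2^{-i}\le8K+4\lambda(K+2p)\le8\lambda(K+p),$$
which proves (4).

Now take
$$T=\Big\lceil\frac{\ell+\log(1/\varepsilon)}{\lambda}\Big\rceil,\qquad p=\lfloor\log T\rfloor+1,$$
and sum (4) over $t=1,\dots,3T$. For each $i<p$ we have $2^i\le T$, and the sum telescopes:
$$\sum_{t=1}^{3T}\big(j_{t-2^i}-j_{t-2^{i+1}}\big)=\sum_{s=3T-2^{i+1}+1}^{3T-2^i}j_s\ge2^ij_T.$$
It follows that
$$j_T\le24\,T\lambda\,(1+K/p). \tag{5}$$

Put $\eta=2^{-j_T}$. By the choice of $T$, we have $\mathbb EX_\eta\le\varepsilon K/2$. Thus $X_\eta\le K$ except with probability $\varepsilon/2$. On this event, (3) shows that every action winning with margin at most $\delta$ is $(\eta,\delta,K,K)$-lucky. For $\delta=\eta/(2^{K+1}\rho K)$, Lemma A.2 bounds the probability that a lucky action exists by $\varepsilon/2$.

Hence, with probability at least $1-\varepsilon$, all margins exceed $\delta$, where $\log(1/\delta)\le j_T+2K+\log\rho$. Since $\ell\ge\lambda$ and $\lambda\le2\log\rho$,
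$$T\lambda\le2\ell\log(2/\varepsilon),\qquad p\ge\log(1+\ell/\lambda)\ge\tfrac12\log(2+\ell/\log\rho).$$
Also $K+\ell+\log\rho=O(D)$. So (5) gives $\log(1/\delta)\le CD\log(2/\varepsilon)$. ∎

*Proof of Theorem 3.2(a).* If all margins at $\mathbf w$ exceed $\delta$, then by (1) the run is the same for every $\mathbf w'$ with $\|\mathbf w'-\mathbf w\|_\infty\le\delta/2$. Theorem 3.3 and Lemma A.1 give the first statement.

For linear scores, regard $(I,\xi)$ as the instance and the priority as one more feature, with weight one. The cost class then has pseudo-dimension $O(WM\log\rho)$ by [7, Proposition 3.4]. The standard uniform convergence bound [7, equation (1)] gives $\mathrm{Err}_N\le CH\sqrt{WM\log\rho/N}$. ∎

### B.2 Lower bounds from reading a parameter

A *$b$-bit reader* is an adaptive procedure that obeys the limits $(M,\rho,K)$ and uses scores $\alpha\theta+\beta$ with $|\alpha|+|\beta|\le1$, where $\theta$ is unknown. It comes with $2^b$ designated values in $[0,1]$. Whenever $\theta$ is one of these values, it must identify $\theta$ from the sequence of winners with probability at least $9/10$.

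**Lemma B.1.** If a $b$-bit reader exists with $b\ge1$, then Theorem 3.2(b) holds with $b$ in place of $D^*$.

*Proof.* We use Assouad's method. Label the designated values by $\{\pm1\}^b$, and put $m=(W-1)b$. An instance is a pair $(x,y)$ with $x=(i,j)\in[W-1]\times[b]$ and $y\in\{\pm1\}$. It runs the reader with the linear scores $\alpha w_i+\beta w_W$. The cost is $H$ if the $j$th bit of the output differs from $y$, and zero otherwise. After an outcome that the reader does not provide for, or before any limit would be violated, the run stops with a default output.

For $\mathbf v\in\{\pm1\}^m$, let $\mathcal D_{\mathbf v}$ choose $x$ uniformly and set $y=v_x$ with probability $(1+\gamma)/2$, where $\gamma=\frac12\min\{1,\sqrt{m/N}\}$. Let $g_{\mathbf w}(x)\in[-1,1]$ be the expected output bit. Then
$$\bar V(\mathbf w)=\frac H2\Big(1-\frac\gamma m\sum_xv_xg_{\mathbf w}(x)\Big).$$
Taking $w_W=1$, and each other $w_i$ equal to the appropriate designated value, gives $v_xg_{\mathbf w}(x)\ge0.8$ for all $x$.

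Flipping $v_x$ changes the law of the sample by Kullback–Leibler divergence
$$\frac Nm\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}m\le\frac34 .$$
The priorities are independent of $\mathbf v$ and contribute nothing to this divergence. By Pinsker's inequality, the total variation distance is below $0.62$. For uniformly random $\mathbf v$, every learner therefore has $\mathbb E[v_xg_{\widehat{\mathbf w}}(x)]\le0.62$. Its average excess cost is at least $0.09\,H\gamma$. ∎

The following readers use new actions at every step, so they work for every $K$.

**(R0) One bit.** For $\theta\in\{0,1\}$, compare the scores $(2\theta-1)/3$ and $0$. Their difference exceeds $\sigma$ in absolute value.

**(R1) $\Omega(\min\{M\log\rho,\log(1/\sigma)\})-O(1)$ bits.** Designate the midpoints of the dyadic intervals of length $2^{-b}$. Given cut points $c_1<\dots<c_{g-1}$ in $2^{-b}\mathbb Z\cap(0,1)$, give action $a\in[g]$ the score
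$$2^{-b-1}\sum_{j<a}(\theta-c_j).$$
The action whose interval contains $\theta$ leads by at least $2^{-2b-2}$. Repeated subdivision identifies $\theta$ provided $\sigma<2^{-2b-2}$ and $b\le M\lfloor\log\rho\rfloor$.

**(R2) $\frac13\log\rho-O(1)$ bits.** Use one step of (R1) with $g=2^b$, offering $3\cdot4^b$ copies of each action. This requires $3\cdot8^b\le\rho$. A correct copy with priority above $\sigma-2^{-2b-2}$ beats every incorrect copy. As $\sigma\le1/4$, the failure probability is at most $(1-4^{-b})^{3\cdot4^b}\le e^{-3}$.

**(R3) $\frac12\log M-O(1)$ bits.** Compare the scores $\theta$ and $0$ on $M$ new pairs. For $\theta\in[0,\sigma/2]$, the first action wins with probability $1-(1-\theta/\sigma)^2/2$, which ranges over $[1/2,7/8]$. Designate values whose winning probabilities are $4/\sqrt M$ apart. By Chebyshev's inequality, the observed frequency identifies the value with probability at least $15/16$.

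### B.3 Cancelling the priorities

It remains to obtain the term involving $K$. The construction in this section succeeds for every realization of the priorities.

A *comparison* is a step whose scores are constants chosen by the procedure. Arbitrary constants may be used: shifting the largest to $0$ and raising any score below $-1$ to $-1$ does not change the winner. A set of at most $\rho$ actions can be *sorted* by repeatedly removing the winner, at a cost of at most one win per action.

Let $P$ be the polytope of vectors with coordinates in $[0,\sigma]$ that satisfy the weak inequalities revealed so far. Let $d(a,a')$ be the length of the range of $\xi_a-\xi_{a'}$ over $P$. This is a pseudometric, is at most $2\sigma$, and never increases. Diameters below refer to $d$.

Choose any $\hat\xi\in P$. By subtracting $\hat\xi_a$ from the score of $a$, we can compare the *residuals* $\zeta_a=\xi_a-\hat\xi_a$. We use two immediate facts:

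- If $\operatorname{diam}S\le\eta$, then for each $\xi\in P$ the residuals on $S$ lie in an interval of length $\eta$.
- If for each $\xi\in P$ the residuals on $S$, after known shifts, lie in an interval of length $\eta$, then $\operatorname{diam}S\le2\eta$.

**Lemma B.2 (Scanning).** Let $B\ge2$ and $u\ge1$ be integers. Suppose that $\operatorname{diam}S\le\eta$ and $\operatorname{diam}(S\cup\{a\})\le B^u\eta/2$. Then at most $Bu$ pairwise comparisons between $a$ and members of $S$ achieve $\operatorname{diam}(S\cup\{a\})\le4\eta$. The action $a$ wins at most $u$ of them, and its opponents can be chosen freely.

*Proof.* Let $z=\min_{S}\zeta$. We maintain numbers $x<y$ such that $x\le\zeta_a-z\le y+\eta$ throughout $P$, starting from $y=-x=B^u\eta/2$.

In one pass, go downward through the $B-1$ points $c$ that divide $[x,y]$ into equal parts. At each, compare $\zeta_a-c$ with the residual of a member of $S$. A loss shows that $\zeta_a-z\le c+\eta$. A win shows that $\zeta_a-z\ge c$, and ends the pass. So each pass divides $y-x$ by $B$ and costs $a$ at most one win.

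After $u$ passes, $\zeta_a-x$ and all residuals on $S$ lie in $[z,z+2\eta]$. ∎

For an integer $\lambda\ge1$, a *block* is a set of $2^{2\lambda+6}$ actions if $\lambda\ge2$, and a single action if $\lambda=1$.

**Lemma B.3 (Tightening).** Suppose that $\lambda=1$ or $2^{2\lambda+7}\le\rho$. Let $S$ be a disjoint union of at least two blocks, with $\operatorname{diam}S\le\eta$. For every integer $v\ge1$, we can achieve
$$\operatorname{diam}S\le2^{-\lambda v}\,\eta\cdot2\log|S|$$
with at most $9v$ wins per action.

*Proof.* We first show that a diameter bound $\eta$ on a union of two blocks can be improved to $2^{-\lambda}\eta$ with at most three wins per action. For $\lambda=1$, one comparison bisects the range of $\xi_a-\xi_{a'}$.

For $\lambda\ge2$, put $g=2^{\lambda+3}$, so that the union has $2g^2\le\rho$ members. Sort one block by residual and split it into $g$ consecutive groups of size $g$. In each group, compare the lowest residual plus $2\eta/g$ with the highest. Some group has spread at most $\eta/g$, so in at least one group the lowest member wins. Fix such a group. Its residuals lie in $[z,z+2\eta/g]$, where $z$ is the lowest of them.

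Use this group as a ruler. Add $o_j=-\eta+2\eta j/g$ to its $j$th member, for $0\le j<g$, and sort the entire union. For an action $a$ outside the ruler, let $j$ be the largest index of a ruler member ranked below $a$, with $j=0$ if there is none. The ranking and the bound $|\zeta_a-z|\le\eta$ give
$$z\le\zeta_a-o_j\le z+4\eta/g.$$
The unshifted ruler residuals lie in the same interval. So the diameter is now at most $8\eta/g=2^{-\lambda}\eta$, and no action has won more than three times.

For general $S$, place the blocks at the vertices of a balanced binary tree. For each edge, apply the procedure $v$ times to the union of its two blocks. Each action belongs to at most three unions. Any two actions are linked by a chain of at most $2\log|S|$ overlapping unions, and the triangle inequality finishes the proof. ∎

Once a set has diameter at most $2^{-b-4}$, its members can read $b$ bits in $b$ steps. Designate the midpoints used in (R1). To compare $\theta$ with a cut point $c\in2^{-b}\mathbb Z\cap(0,1)$, give two members $a,a'$ the scores
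$$\tfrac14(\theta-c)-(\hat\xi_a-\hat\xi_{a'})\qquad\text{and}\qquad0. \tag{6}$$
Since $|\theta-c|/4\ge2^{-b-3}>|\zeta_a-\zeta_{a'}|$, the winner reveals the sign of $\theta-c$. Binary search then identifies $\theta$.

**(R4) $\lfloor K/2\rfloor-3$ bits with two actions.** Bisect the range of their priority difference $\lfloor K/2\rfloor$ times, and then use (6). The total number of steps is at most $K\le M$.

**Lemma B.4.** There is a reader for $\Omega\big(K\ell/\log(2+\ell/\log\rho)\big)$ bits.

*Proof.* If $\ell<24$, the target is $O(K)$, and (R0) and (R4) suffice. Otherwise, set
$$\lambda=\max\Big\{1,\Big\lfloor\frac{\min\{\log\rho,\ell\}}{24}\Big\rfloor\Big\},\quad T=\Big\lfloor\frac\ell{4\lambda}\Big\rfloor,\quad \tau=\log(2T),\quad u=\Big\lfloor\frac K{200\tau}\Big\rfloor.$$
Then $T\ge6$, $\lambda T\ge\ell/5$ and $\tau=\Theta(\log(2+\ell/\log\rho))$. Moreover, $\lambda$ satisfies the hypothesis of Lemma B.3. If $u=0$, the target is $O(\ell)$, and (R0) and (R3) suffice. So assume $u\ge1$.

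**Populations.** Take disjoint sets of actions $A_0,\dots,A_T$ and precisions $\eta_t$ given by
$$|A_t|=2^{\lambda(2T-t)},\qquad \eta_t=2\sigma\,2^{-\lambda ut}.$$
Each $A_t$ is a union of at least two blocks. The total number of actions is at most $2^{\ell/2+1}\le M/K$. Every step has a winner, so the limit of $M$ steps will follow from the limit of $K$ wins per action.

Initially $\operatorname{diam}A_0\le\eta_0$. Stage $t=1,\dots,T$ will establish
$$\operatorname{diam}(A_{t-1}\cup A_t)\le8\eta_{t-1},\qquad \operatorname{diam}A_t\le\eta_t. \tag{7}$$
For completed stages $s'\le s$, the triangle inequality and a geometric sum then give $\operatorname{diam}(A_{s'}\cup A_s)\le16\eta_{s'}$.

**Stage $t$.** For $i=\lfloor\log t\rfloor,\dots,1,0$ in this order, put $s=t-2^i$ and $B=2^{\lambda2^i}$. Scan every $a\in A_t$ against $A_s$, using Lemma B.2 with base $B$ and $u+6$ passes.

To check the hypothesis of that lemma, we show that just before the scan,
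$$\operatorname{diam}(A_s\cup\{a\})\le20B^u\eta_s\le B^{u+6}\eta_s/2.$$
For the first value of $i$, we have $s<2^i$, so $B^u\eta_s\ge2\sigma$ and the bound is automatic. For later values, $a$ has already been scanned against $A_{s'}$, where $s'=s-2^i$. The diameter is then at most $4\eta_{s'}+16\eta_{s'}=20B^u\eta_s$.

For each $i$, every $a\in A_t$ wins at most $u+6$ times. The scans use at most $|A_t|B(u+6)=|A_s|(u+6)$ comparisons. If opponents are chosen cyclically, every member of $A_s$ also wins at most $u+6$ times.

The scans with $i=0$ give the first inequality in (7). Now apply Lemma B.3 to $A_t$ with
$$v=u+\lceil\log(32\lambda T)/\lambda\rceil\le u+6+\tau .$$
The diameter of $A_t$ becomes at most $2^{-\lambda v}\cdot8\eta_{t-1}\cdot4\lambda T\le\eta_t$, which is the second inequality.

**Counting wins.** Each action is scanned against at most $\tau$ populations, serves as an opponent for at most $\tau$ populations, and is tightened once. Its number of wins is at most
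$$2\tau(u+6)+9(u+6+\tau)\le100\tau u\le K/2 .$$

**Reading.** Put $b=\lambda uT-3$. Since $\sigma\le1/4$, we have $\operatorname{diam}A_T\le2^{-b-4}$. Also $(|A_T|-1)K/2\ge\lambda Tu\ge b$, so two members with wins remaining are available for each of the $b$ comparisons (6). Finally, $b=\Omega(K\ell/\tau)$. ∎

*Proof of Theorem 3.2(b).* We have
$$D^*\le\min\Big\{M\log\rho,\log\frac1\sigma\Big\}+\log\rho+\log M+\frac{K\ell}{\log(2+\ell/\log\rho)}.$$
The readers (R1), (R2), (R3) and Lemma B.4 match these four terms in turn, and (R0) absorbs the additive constants. The best of them reads $\Omega(D^*)$ bits. Apply Lemma B.1. ∎

## Appendix C. Data-dependent sample complexity

*Proof of Proposition 3.4.* Put $\delta=\sigma/(2M^2\rho)$ and $\sigma'=\sigma+2\delta M$. Cover $\mathcal W$ by $\lceil1/\delta\rceil^W$ balls of radius $\delta$, and fix one, with center $\mathbf w$.

Consider a root-to-leaf path $\pi$ with winners $a_1,\dots,a_m$, which are distinct. At most $M\rho$ actions are offered along $\pi$. Suppose that $\xi$ produces $\pi$ for some parameter in the ball. Then, under $\mathbf w$, each $a_t$ trails each of its rivals by at most $2\delta$.

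Add $2\delta(M-t+1)$ to $\xi_{a_t}$ for every $t$. A rival of $a_t$ wins later or never, so it receives at least $2\delta$ less. Apart from ties, which form a null set, the translated priorities therefore produce $\pi$ under $\mathbf w$. They lie in $[0,\sigma']$, and the translation depends only on $\pi$. Comparing volumes in the coordinates offered along $\pi$ gives
$$\Pr_\sigma[\text{some parameter in the ball produces }\pi]\le(\sigma'/\sigma)^{M\rho}\,\Pr_{\sigma'}[\mathbf w\text{ produces }\pi].$$

The factor is at most $e$, and the probabilities on the right sum to one over $\pi$. So each ball produces at most $e$ distinct runs in expectation. Each run contains at most $M\rho$ state-action pairs. ∎

## Appendix D. Proofs of the results from Section 4

*Proof of Proposition 4.1.* By induction on $i$, each value in layer $i$ is bounded by $W^i$ and is $iW^i$-Lipschitz in $\mathbf w$. The score thus has Lipschitz constant at most $\Lambda=(L+1)W^{L+1}$. Apply Theorem 3.2(a) with $M=\kappa R$, $\rho=\max\{r,2\}$, $K=1$ and tolerance $\sigma/\Lambda$. ∎

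*Proof of Proposition 4.2.* (a) Fix $I$, $\mathbf w$ and $\delta>0$. Define the *core* as the set of nodes of $\mathcal T$ whose proper ancestors all have margin greater than $\delta$. The core belongs to the tree of every parameter within distance $\delta/2$ of $\mathbf w$. So the cost is constant on this ball unless the core has fewer than $M$ nodes and contains a branching node with margin at most $\delta$.

Fix a variable $a$ and all other priorities. Let $\mathcal C(x)$ be the set of core nodes, when $\xi_a=x$, that have no proper ancestor branching on $a$. Lowering $x$ preserves the decisions at those ancestors and does not decrease their margins. Hence the sets $\mathcal C(x)$ are nested. Their union, over all $x$ for which the core has fewer than $M$ nodes, therefore has fewer than $M$ elements.

Each node in this union has a threshold for $a$ that does not depend on $x$. A binary variable cannot be branched on twice along a path, so any core node at which $a$ wins lies in $\mathcal C(x)$. Thus $a$ causes the bad event with probability at most $M\delta/\sigma$. A union bound over the variables gives $nM\delta/\sigma$, and Lemma A.1 applies with $D_0=O(\log(nM/\sigma))$.

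(b) Let $h=\lfloor\log M\rfloor-3$. Take binary variables subject to
$$2x_1=2x_2=1,\qquad 2\sum_{j=1}^{4h+1}y_j=4h+1,$$
where the last constraint is Jeroslow's [13], and use no cutoff. The objective serves only to distinguish the instances of Lemma B.1. A node that fixes neither $x_i$ and at most $2h$ of the $y_j$ is LP-feasible and has a fractional $y_j$. Branching on either $x_i$ creates two infeasible children.

Constant scores of $1$ and $0$ can force any choice. Force branching on the $y_j$ down to depth $h$, and process the resulting $2^h$ nodes in a fixed order. At the first $2^h-1$ of them, run the reader (R4) with $K=2^h-1$ on the actions $x_1,x_2$, taking $\theta=w_i$. Give every $y_j$ the score $-1$ at these nodes. One of $x_1,x_2$ always has score $0$, so no $y_j$ wins. Close any unused nodes by branching on $x_1$. This reads $\Omega(M)$ bits.

At the last node, branch on $x_1$ if the relevant output bit agrees with the label of the instance. Otherwise, first force $h$ further levels of branching on the $y_j$, and then close all nodes with $x_1$.

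For every $\mathbf w$, the tree has $2^{h+2}-1$ nodes in the first case and $2^{h+3}-5$ nodes in the second. Both sizes are at most $M$, and they differ by $\Omega(M)$. The proof of Lemma B.1, with this difference in place of $H$, gives the result. ∎
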